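# Beyond PermuteFormer: Sharp Fidelity Thresholds for Positive Relative Position Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

PermuteFormer encodes relative position in linear attention by permuting nonnegative features. With $m$ features per head, it repeats after at most $g(m)=\exp((1+o(1))\sqrt{m\log m})$ positions, where $g$ is Landau's function. We determine how far other bidirectional encodings by nonnegative $m\times m$ matrices can improve this range. The answer depends on the *fidelity* $\theta$, the share of a feature's similarity at offset zero that goes to the same feature. Permutations have fidelity 1.

Every bounded encoding with $\theta>1/2$ is periodic. For a fixed $\theta>1/2$ and a fixed bound on the similarities, the period is at most $g(m)^{1+o(1)}$, so the best permutation is asymptotically optimal in the exponent. At $\theta=1/2$ this fails completely: we construct doubly stochastic encodings that carry any $\lfloor m/3\rfloor$ rotary frequencies and separate $3^{\lfloor m/3\rfloor}$ offsets by a constant margin. We also prove that a doubly stochastic encoding with $\theta>5/9$ is a permutation encoding up to fixed linear changes of the features, and that $5/9$ cannot be lowered for any $m\ge3$.

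## 1 Introduction

Linear attention (Katharopoulos et al., 2020; Choromanski et al., 2020) scores a query and a key by the inner product of their features, and then divides by the sum of the scores. Positive features keep this denominator away from zero. Chen (2021) asked which position encodings respect this constraint. He required the transformations of the features to be *relative*, *bounded* and *positive*, and met the requirements with powers of a permutation. In his ablation, a random orthogonal matrix in place of the permutation failed to converge on most tasks.

The resulting model, PermuteFormer, distinguishes offsets only up to the order of its permutation. The largest order of a permutation of $m$ letters is Landau's function $g(m)$, and $\log g(m)\sim\sqrt{m\log m}$ (Landau, 1903). Rotary encoding (RoPE; Su et al., 2021) need never repeat, but it creates negative features. Is this gap forced by positivity, or only by the choice of permutations?

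If the encoding leaves similarities at offset zero unchanged, the answer is classical. A nonnegative matrix with a nonnegative inverse is a scaled permutation. Chen's three properties, however, allow features to mix at offset zero. We measure the mixing by a number $\theta\in[0,1]$, the fidelity, and find that it brings essentially no extra range until $\theta$ falls to exactly $1/2$.

Table 1 gives the picture for doubly stochastic matrices, the convex hull of permutations.

| Fidelity at least | Structure | Longest period |
|---|---|---|
| $\theta>5/9$ | a permutation, up to changes of basis | exactly $g(m)$ |
| $1/2<\theta\le5/9$, fixed | always periodic, not always a permutation | $g(m)^{1+o(1)}$ |
| $\theta=1/2$ | can carry any $\lfloor m/3\rfloor$ rotary frequencies | need not be periodic |

*Table 1: Doubly stochastic encodings of width $m\ge3$.*

**Contributions.** All results concern bidirectional encodings by square matrices, as in Chen's formulation.

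- We prove that fidelity above $1/2$ forces periodicity. For a fixed such fidelity and a fixed bound on the similarities, the encoding is a linear image of a PermuteFormer of width $O(m)$, and its period is at most $g(m)e^{O(\sqrt m)}$ (Theorem 1). This does not assume double stochasticity.
- We prove that doubly stochastic encodings with fidelity above $5/9$ are permutation encodings of the same width, up to changes of basis (Theorem 2).
- We show that both thresholds are sharp. At fidelity $1/2$ we give a positive form of RoPE with exponential range, no extra features and overhead linear in $m$ (Theorem 3).

## 2 Related Work

**Relative position encoding.** Proposition 1 of Chen (2021) reduces relative encodings to powers of an invertible matrix. Qin et al. (2023) assume that queries and keys share one transformation and that offset zero gives the identity. They deduce that the transformation is unitary, which covers RoPE and PermuteFormer. Schenck et al. (2025) and Zhang et al. (2025) develop the group-theoretic view further. These frameworks allow signed features, so they do not say what positivity costs. Jerad et al. (2026) show that the distinction between periodic and non-periodic rotary encodings matters for expressivity.

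**Nonnegative attention.** CosFormer (Qin et al., 2022) keeps weights nonnegative by restricting a rotation angle to a range that depends on the sequence length. Kumar et al. (2025) combine RoPE with even powers of the score, which enlarges the feature space. Ghriss and Chakraborty (2026) study symmetric cones other than the orthant. Our construction stays in the orthant, keeps the width, and works at every length.

**Mathematical background.** Finite groups of nonnegative matrices are conjugate to permutation groups (see de Jeu and Wortel, 2011). The groups we study can have negative entries. The description of nonnegative factorizations by nested simplices is standard (Mond et al., 2003), and our examples use the classical triangle that turns between two circles whose radii have ratio 2.

The pure sets in Appendix B adapt the good sets of stable regularity (Malliaris and Shelah, 2014; for groups, see Terry and Wolf, 2019, and Conant, 2021). We prove what we need about them directly. The one deep result we import is the quantitative idempotent theorem of Green and Sanders (2008). We know of no earlier bound on the range of positive encodings that allows mixing at offset zero.

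## 3 Methods

We consider one attention head and write $[m]=\{1,\dots,m\}$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column sum and row sum, and $\|\cdot\|_2$ is the spectral norm.

### 3.1 Positive Relative Encodings

Let $\phi$ be a feature map with values in $\mathbb R^m_+$. An **encoding** of width $m$ is a family of matrices $M_i,N_i\in\mathbb R^{m\times m}$, $i\in\mathbb Z$. It defines the similarity
$$\mathrm{sim}(\mathbf q_i,\mathbf k_j)=\big(M_i\phi(\mathbf q_i)\big)^\top\big(N_j\phi(\mathbf k_j)\big).$$
We always require the three properties of Chen (2021), in their bidirectional form.

**Property 1 (Relative).** There is a function $F$ with $M_i^\top N_j=F(j-i)$ for all $i,j$.

**Property 2 (Bounded).** $\sup_k\|F(k)\|_1<\infty$.

**Property 3 (Positive).** All entries of $M_i$ and $N_i$ are nonnegative.

The **period** is the least $n\ge1$ with $F(k+n)=F(k)$ for all $k$, if one exists. Offsets that differ by the period are indistinguishable, whatever the content of the tokens.

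An encoding has **fidelity at least $\theta$** if, for every $a\in[m]$, we have $F(0)_{aa}>0$ and
$$F(0)_{aa}\ge\theta\sum_bF(0)_{ab},\qquad F(0)_{aa}\ge\theta\sum_bF(0)_{ba}.$$
Its fidelity is the largest such $\theta$. Fidelity above $1/2$ is strict diagonal dominance of $F(0)$: a feature matches itself more strongly than it matches all other features together.

To compare different widths, we also need the constant in Property 2. An encoding has **gain at most $B$** if
$$\max\big(\|F(k)\|_1,\|F(k)\|_\infty\big)\le B\min_aF(0)_{aa}\qquad\text{for all }k.$$

An encoding is **doubly stochastic** if every $M_i$ and $N_i$ is. Its fidelity is then $\theta=\min_aF(0)_{aa}$, and its gain is at most $1/\theta$. PermuteFormer is the case $M_i=N_i=P^i$ for a permutation matrix $P$. It has fidelity and gain 1, and the best choice of $P$ gives period $g(m)$.

### 3.2 Fidelity Above One Half

**Theorem 1.** *Let $\theta>1/2$ and $B\ge1$. There are constants $C$ and $c$, depending only on $\theta$ and $B$, such that every encoding of width $m$ with fidelity at least $\theta$ and gain at most $B$ satisfies the following.*

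*(a) It has a finite period $n$.*

*(b) There are a permutation matrix $P$ of size at most $Cm$ and order $n$, a nonnegative matrix $Z$ and a real matrix $W$ such that $F(k)=ZP^kW$ for all $k$.*

*(c) $n\le g(m)\,e^{c\sqrt m}$. In particular, $\log n\le(1+o(1))\sqrt{m\log m}$ as $m\to\infty$.*

The proof is in Appendices A–C. By Property 2, every encoding with fidelity above $1/2$ has finite gain, so (a) applies to all of them. The bound on $\log n$ is attained by permutations.

The proof has three steps. First, each row of each $M_i$ has a dominant coordinate, which cannot change under a small perturbation. This gives periodicity. Second, we group these rows into $O(m)$ classes that a shift of position permutes exactly. This gives (b). Third, we show that each large prime $p$ dividing $n$ uses up $p-O(1)$ of the $m$ dimensions, nearly as many as a cycle of length $p$. This removes the constant $C$ from the leading term.

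### 3.3 Fidelity Above Five Ninths

For doubly stochastic encodings, a slightly higher fidelity gives an exact description.

**Theorem 2.** *Let a doubly stochastic encoding of width $m$ have fidelity greater than $5/9$. Then there are an $m\times m$ permutation matrix $P$ and an invertible doubly stochastic matrix $Z$ such that*
$$F(k)=ZP^kZ^{-1}F(0)\qquad\text{for all }k.$$
*In particular, the period is at most $g(m)$.*

The proof is in Appendix D. Such an encoding gives the similarities of a PermuteFormer whose query features are multiplied by $Z^\top$ and whose key features are multiplied by $Z^{-1}F(0)$.

### 3.4 Positive Rotary Encoding

We now construct encodings at the two thresholds. Let $J$ be the $3\times3$ matrix of ones, and define
$$R(\alpha)_{ab}=\tfrac23\cos\!\Big(\alpha+\tfrac{2\pi(a-b)}3\Big),\qquad a,b\in[3].$$
This matrix sends $(1,1,1)^\top$ to zero and rotates the orthogonal plane by the angle $\alpha$. The matrix
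$$T(\alpha)=\tfrac13J+\tfrac12R(\alpha)$$
is doubly stochastic for every $\alpha$. Given $d=\lfloor m/3\rfloor$ frequencies $\omega_1,\dots,\omega_d$, put
$$M_i=N_i=\operatorname{diag}\big(T(i\omega_1),\dots,T(i\omega_d),I_{m-3d}\big).\tag{1}$$

**Theorem 3.** *Let $m\ge3$.*

*(a) For any real frequencies, Equation 1 defines a doubly stochastic encoding with fidelity $1/2$ and invertible $F(0)$. Block $t$ of $F(k)$ is $\frac13J+\frac14R(k\omega_t)$. If some $\omega_t/2\pi$ is irrational, the matrices $F(k)$ are all distinct.*

*(b) For $\omega_t=2\pi/3^t$, the matrices $F(0),\dots,F(3^d-1)$ are pairwise at spectral distance at least $\sqrt3/4$. Conversely, for any doubly stochastic encoding with invertible $F(0)$, at most $(1+2/\beta)^m$ of the matrices $F(k)$ can be pairwise at spectral distance at least $\beta>0$.*

*(c) For every positive multiple $q$ of 3, there is a doubly stochastic encoding of width $m$ with period $q$ and fidelity $\frac12+\frac16\tan^2(\pi/q)$. For $q=6$ the fidelity is $5/9$, and $F(k)$ cannot be written as $ZP^kW$ with $m\times m$ matrices $Z,W$ and a permutation matrix $P$.*

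The proof is in Appendix E. Each block contributes a RoPE score plus a term that does not depend on position. Positive features stay positive, so the attention weights are positive and sum to one in every row.

Part (a) shows that the threshold in Theorem 1 is sharp. Part (b) shows that the gain in range does not rely on high precision, and that the exponential order is best possible. Part (c) shows that the threshold in Theorem 2 is sharp, and that the constants in Theorem 1 must grow as $\theta$ decreases to $1/2$.

### 3.5 Computational Cost

Equation 1 applies one $3\times3$ matrix to each triple of features. It costs $O(m)$ operations per token and head, the same order as a permutation. For $m=64$, no permutation has order above $g(64)=2{,}042{,}040$. The encoding in Theorem 3(b) separates $3^{21}>10^{10}$ offsets at the same width.

## 4 Conclusions

Positivity alone does not limit the range of a relative encoding. Positivity together with diagonal dominance does. At bounded gain and any fixed fidelity above $1/2$, no encoding improves the leading term in the logarithm of PermuteFormer's best range. At fidelity $1/2$, arbitrary rotary frequencies become available.

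These results have limits. We report no experiments, and we do not claim that a longer range improves a trained model. The constant $c$ in Theorem 1 is very large, so that bound is asymptotic.

The lower bounds also need square matrices. With $(m+2)\times m$ matrices, one can keep $m-1$ features fixed and multiply the last by a column of $T(i\omega)$. This has fidelity 1 and need not be periodic. Finally, a single decay factor per head, as in Chen's unidirectional model, can be divided out before applying our theorems. More general causal encodings are not covered.

## References

- P. Chen. 2021. PermuteFormer: Efficient relative position encoding for long sequences. arXiv:2109.02377.
- K. Choromanski et al. 2020. Rethinking attention with Performers. arXiv:2009.14794.
- G. Conant. 2021. Quantitative structure of stable sets in arbitrary finite groups. *Proc. Amer. Math. Soc.* 149.
- M. de Jeu and M. Wortel. 2011. Positive representations of finite groups in Riesz spaces. arXiv:1109.4505.
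- A. Ghriss and S. Chakraborty. 2026. Kernelized linear attention: Breaking the capacity wall with symmetric cones. arXiv:2607.17419.
- B. Green and T. Sanders. 2008. A quantitative version of the idempotent theorem in harmonic analysis. *Ann. of Math.* 168. arXiv:math/0611286.
- S. Jerad, A. Svete, J. Li and R. Cotterell. 2026. Disentangling the expressivity of RoPE. arXiv:2608.11909.
- A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. 2020. Transformers are RNNs. arXiv:2006.16236.
- S. Kumar et al. 2025. Conformal transformations for symmetric power transformers. arXiv:2503.03269.
- E. Landau. 1903. Über die Maximalordnung der Permutationen gegebenen Grades. *Arch. Math. Phys.* (3) 5.
- M. Malliaris and S. Shelah. 2014. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.* 366.
- D. Mond, J. Smith and D. van Straten. 2003. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proc. R. Soc. A* 459.
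- Z. Qin et al. 2022. cosFormer: Rethinking softmax in attention. *ICLR*.
- Z. Qin et al. 2023. Linearized relative positional encoding. arXiv:2307.09270.
- C. Schenck et al. 2025. Learning the RoPEs: Better 2D and 3D position encodings with STRING. arXiv:2502.02562.
- J. Su et al. 2021. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864.
- C. Terry and J. Wolf. 2019. Stable arithmetic regularity in the finite field model. *Bull. Lond. Math. Soc.* 51.
- Y. Zhang et al. 2025. Group representational position encoding. arXiv:2512.07805.

## A Proof of Theorem 1(a)

Write $F_0=F(0)$, and rescale the encoding so that $\min_a(F_0)_{aa}=1$. Set
$$\delta=2\theta-1,\qquad K=B/\delta,\qquad \eta=\delta/(2K).$$
Then $K\ge1$ and $\eta\le1/2$. For $z\in\mathbb R^m$, define the **margin** $\mathrm{mar}_a(z)=z_a-\sum_{b\ne a}z_b$. Define the **corner**
$$\Gamma_a=\{z\in\mathbb R^m_+:\mathrm{mar}_a(z)\ge\eta\}.$$
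Corners are convex.

**Lemma A.1.**

*(i) Let $Z$ be a nonnegative $m\times m$ matrix with $\mathrm{mar}_a(Ze_a)\ge\beta>0$ for all $a$. Then $Z$ is invertible and $\|Z^{-1}\|_1\le1/\beta$.*

*(ii) If $z\in\Gamma_a$ and $z'\in\Gamma_b$ with $a\ne b$, then $\|z-z'\|_\infty\ge\eta$.*

*Proof.* For (i), the triangle inequality gives
$$\|Zw\|_1\ge\sum_a\Big(Z_{aa}|w_a|-\sum_{b\ne a}Z_{ab}|w_b|\Big)=\sum_b\mathrm{mar}_b(Ze_b)\,|w_b|\ge\beta\|w\|_1.$$
For (ii), we have $(z-z')_a-(z-z')_b\ge2\eta$. ∎

The fidelity assumption gives $\mathrm{mar}_a(F_0e_a)\ge\delta$, and likewise for $F_0^\top$. So $F_0$ is invertible, and both $\|F_0^{-1}\|_1$ and $\|F_0^{-1}\|_\infty$ are at most $1/\delta$.

Put $U_i=M_{-i}^\top$ and $V_i=N_{-i}$, so that $U_iV_j=F(i-j)$. These matrices are invertible because $U_iV_i=F_0$. Let $A=F(1)F_0^{-1}$. From $U_{i+1}V_i=AU_iV_i$ we get
$$U_i=A^iU_0,\qquad F(k)=A^kF_0\qquad(i,k\in\mathbb Z).\tag{2}$$
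Equation 2 uses only the invertibility of $F_0$. It shows that the period is the order of $A$. The gain assumption now gives
$$\|A^k\|_1\le K,\qquad\|A^k\|_\infty\le K\qquad(k\in\mathbb Z).\tag{3}$$

Let $c_i(s)>0$ be the sum of column $s$ of $U_i$.

**Lemma A.2.** *For each $i$ there is a permutation $\sigma_i$ of $[m]$ such that, for $s=\sigma_i(a)$,*
$$U_i(a,s)\ge\theta\,c_i(s)\qquad\text{and}\qquad c_i(s)\,V_i(s,a)\ge\delta.$$

*Proof.* We drop the index $i$. For each $a$,
$$\sum_s\big(U(a,s)-\theta c(s)\big)V(s,a)=(F_0)_{aa}-\theta\sum_b(F_0)_{ba}\ge0.$$
Column $a$ of $V$ is nonnegative and nonzero, so some $s=\sigma(a)$ has $U(a,s)\ge\theta c(s)$. Since $\theta>1/2$, no $s$ can serve two values of $a$. Hence $\sigma$ is a permutation.

For $t\ne s$, column $t$ of $U$ has its dominant entry outside row $a$, so $U(a,t)<c(t)/2$. Therefore
$$\tfrac12c(s)V(s,a)\ge\sum_t\big(U(a,t)-\tfrac12c(t)\big)V(t,a)=\tfrac12\mathrm{mar}_a(F_0e_a)\ge\tfrac\delta2.\qquad∎$$

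For $x=(i,s)\in\mathbb Z\times[m]$, define a vector, a **color** and a shift:
$$y_x=U_ie_s/c_0(s),\qquad\mathrm{col}(x)=\sigma_i^{-1}(s),\qquad k\cdot x=(i+k,s).$$
Equations 2 and 3 and Lemma A.2 give
$$y_{k\cdot x}=A^ky_x,\qquad y_x\ge0,\qquad 1/K\le\|y_x\|_1\le K,\qquad\mathrm{mar}_{\mathrm{col}(x)}(y_x)\ge2\eta.\tag{4}$$

**Lemma A.3.** *Fix $a$ and $k$. As $x$ ranges over the elements of color $a$, the color of $k\cdot x$ takes at most $D=2K^2$ values.*

*Proof.* Let $x=(i,s)$ have color $a$, and let $k\cdot x$ have color $b$. Equation 3 gives $c_{i+k}(s)\ge c_i(s)/K$. By Lemma A.2,
$$F(k)_{ba}\ge U_{i+k}(b,s)\,V_i(s,a)\ge\frac\theta K\,c_i(s)V_i(s,a)\ge\frac\delta{2K}.$$
Column $a$ of $F(k)$ has sum at most $B=\delta K$. So at most $2K^2$ values of $b$ are possible. ∎

**Proof of Theorem 1(a).** The powers of $A$ are bounded, so there are $i>j$ with $\|A^i-A^j\|_1<\eta/K^2$. For $h=i-j$, Equation 3 gives $\|A^h-I\|_1<\eta/K$. Hence $\|y_{h\cdot x}-y_x\|_\infty<\eta$ for all $x$. By Lemma A.1(ii), shifting by $h$ preserves every color.

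Let $Y$ be the matrix whose column $a$ is $y_{(0,\sigma_0(a))}$, and put
$$Y_\ell=\frac1\ell\sum_{t=0}^{\ell-1}A^{ht}Y.$$
Column $a$ of each summand lies in $\Gamma_a$, so the same holds for $Y_\ell$. Thus $\|Y_\ell^{-1}\|_1\le1/\eta$. Now
$$A^h-I=\frac1\ell\,(A^{h\ell}-I)\,Y\,Y_\ell^{-1},$$
and the right side tends to zero as $\ell\to\infty$. So $A^h=I$. ∎

## B Proof of Theorem 1(b)

Let $n$ be the order of $A$. The vectors $y_{(i,s)}$ and their colors depend only on $i$ modulo $n$, so we work in $X=\mathbb Z_n\times[m]$. Let $X_a$ be the set of elements of color $a$. Each $\sigma_i$ is a permutation, so $|X_a|=n$.

For nonempty $S\subseteq X$, let $z_S$ be the mean of $y_x$ over $x\in S$. Then $\|z_S\|_2\le\|z_S\|_1\le K$. Define
$$\zeta=\frac\eta K,\qquad\varepsilon=\frac\eta{4K},\qquad\lambda=\frac{\zeta^2\varepsilon}{2\log D},\qquad\gamma=e^{-K^2/\lambda}.$$
These constants depend only on $\theta$ and $B$, and $\varepsilon\le1/8$.

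**Lemma B.1.** *If at least a fraction $1-2\varepsilon$ of $k\cdot S$ has color $b$, then $A^kz_S\in\Gamma_b$. If also at least a fraction $1-2\varepsilon$ of $k\cdot S'$ has color $b'\ne b$, then $\|z_S-z_{S'}\|_2\ge\zeta$.*

*Proof.* By Equation 4,
$$\mathrm{mar}_b(A^kz_S)\ge(1-2\varepsilon)2\eta-2\varepsilon K=2\eta-\frac{\eta^2}K-\frac\eta2\ge\eta.$$
For the second claim, Lemma A.1(ii) and Equation 3 give
$$\eta\le\|A^k(z_S-z_{S'})\|_\infty\le K\|z_S-z_{S'}\|_2.\qquad∎$$

Call $S\subseteq X$ **pure** if $|S|\ge\gamma n$ and, for every $k\in\mathbb Z_n$, at least a fraction $1-\varepsilon$ of $k\cdot S$ has a single color $\kappa_S(k)$. The function $\kappa_S:\mathbb Z_n\to[m]$ is the **pattern** of $S$. Let $\mathcal K$ be the set of patterns of pure sets.

**Lemma B.2.** *For every $a$, some $\kappa\in\mathcal K$ has $\kappa(0)=a$.*

*Proof.* Choose a nonempty $S\subseteq X_a$ that maximizes
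$$\Phi(S)=\|z_S\|_2^2+\lambda\log(|S|/n).$$
Since $\Phi(S)\ge\Phi(X_a)\ge0$, we have $|S|\ge\gamma n$.

Suppose that, for some $k$, every color covers less than a fraction $1-\varepsilon$ of $k\cdot S$. Split $S$ into nonempty classes $S_t$ according to the color of $k\cdot x$. By Lemma A.3 there are at most $D$ classes. By Lemma B.1 their means are pairwise at distance at least $\zeta$.

Put $w_t=|S_t|/|S|$. Then $\sum_tw_t^2\le\max_tw_t<1-\varepsilon$. The variance identity and the entropy bound give
$$\begin{aligned}
\sum_tw_t\Phi(S_t)-\Phi(S)&=\sum_{t<t'}w_tw_{t'}\|z_{S_t}-z_{S_{t'}}\|_2^2+\lambda\sum_tw_t\log w_t\\
&\ge\frac{\zeta^2}2\Big(1-\sum_tw_t^2\Big)-\lambda\log D\;>\;0.
\end{aligned}$$
This contradicts maximality. So $S$ is pure, and $\kappa_S(0)=a$. ∎

**Lemma B.3.** *There is an integer $C\ge1$, depending only on $\theta$ and $B$, such that for every $a$ at most $C$ patterns $\kappa\in\mathcal K$ have $\kappa(0)=a$.*

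*Proof.* For each such pattern, choose a pure set $S$ with that pattern and put $S'=S\cap X_a$. Then $|S'|\ge|S|/2\ge\gamma n/2$. For every $k$, at most $\varepsilon|S|\le2\varepsilon|S'|$ elements of $k\cdot S'$ have a color other than $\kappa(k)$. By Lemma B.1, the vectors $z_{S'}$ for different patterns are at distance at least $\zeta$.

We show that these vectors lie near a subspace of bounded dimension. Let $H$ be the $m\times n$ matrix with columns $y_x/\sqrt n$, $x\in X_a$. Its Frobenius norm is at most $K$. Moreover,
$$z_{S'}=Hw,\qquad w=\frac{\sqrt n}{|S'|}\mathbf 1_{S'},\qquad\|w\|_2^2=\frac n{|S'|}\le\frac2\gamma.$$
Consider the span of the left singular vectors of $H$ with singular value greater than $\frac\zeta4\sqrt{\gamma/2}$. Its dimension is at most $d_0=32K^2/(\gamma\zeta^2)$, and each $z_{S'}$ is within distance $\zeta/4$ of it.

The projections of the $z_{S'}$ onto this span are therefore pairwise at distance at least $\zeta/2$. They lie in a ball of radius $K$. Comparing volumes bounds their number by $(1+4K/\zeta)^{d_0}$. ∎

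**Proof of Theorem 1(b).** By Lemma B.3, $|\mathcal K|\le Cm$. If $S$ is pure, then so is $1\cdot S$, with pattern $k\mapsto\kappa_S(k+1)$. This shift of patterns is a permutation $\pi$ of $\mathcal K$, and $\pi^n$ is the identity.

Let $z_\kappa$ be the average of $z_S$ over all pure sets with pattern $\kappa$. The map $S\mapsto1\cdot S$ is a bijection from the pure sets with pattern $\kappa$ to those with pattern $\pi\kappa$. With Lemma B.1, this gives
$$Az_\kappa=z_{\pi\kappa},\qquad z_\kappa\in\Gamma_{\kappa(0)},\qquad\|z_\kappa\|_1\le K.\tag{5}$$
Let $Z$ have columns $z_\kappa$, and define $P$ by $Pe_\kappa=e_{\pi\kappa}$. Then $AZ=ZP$.

By Lemma B.2, we can select one column of $Z$ in each corner. By Lemma A.1(i), the resulting square submatrix is invertible. Padding its inverse with zero rows gives a matrix $Z^+$ with
$$ZZ^+=I,\qquad\|Z^+\|_1\le1/\eta.\tag{6}$$
Hence $A^k=ZP^kZ^+$, and $F(k)=ZP^kW$ with $W=Z^+F_0$. If $P^j=I$ then $A^j=I$, so $P$ has order exactly $n$. ∎

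## C Proof of Theorem 1(c)

For a function $f$ on a finite abelian group, let $\|f\|_{\mathcal A}$ be the sum of the absolute values of the coefficients in its expansion in characters. We use the following result.

**Theorem (Green and Sanders, 2008, Theorem 1.3).** *There is an absolute constant $C_0$ with the following property. If $f$ is an integer-valued function on a finite abelian group and $\|f\|_{\mathcal A}\le\Lambda$, then $f$ is a sum of at most $\exp\exp(C_0\Lambda^4)$ terms, each of which is plus or minus the indicator function of a coset of a subgroup.*

Put $\Lambda=4CK/\eta$ and $L=\lceil\exp\exp(C_0\Lambda^4)\rceil$. For a prime $p$ dividing $n$, let
$$A_p=A^{n/p},\qquad m_p=\operatorname{rank}(A_p-I).$$

**Lemma C.1.** *If $p$ is a prime dividing $n$ and $p>2CL$, then $m_p\ge p-L$.*

*Proof.* The permutation $\rho=\pi^{n/p}$ has order $p$. It consists of fixed points and $r\ge1$ cycles of length $p$. Let $\mathcal K'$ be the union of these cycles, so that $|\mathcal K'|=rp$.

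By Lemma B.3, the vectors $z_\kappa$ with $\kappa\in\mathcal K'$ occupy at least $rp/C$ corners. Vectors from distinct corners are linearly independent, by Lemma A.1(i) after adding one vector from each remaining corner. On the other hand, two vectors from the same cycle differ by an element of the range of $A_p-I$. Hence
$$m_p\ge\frac{rp}C-r\ge\frac{rp}{2C}.\tag{7}$$
If $r\ge2C$, we are done. Assume from now on that $r<2C$.

Let $E=Z^+Z$. Equations 5 and 6 give $\|E\|_1\le K/\eta$ and
$$\operatorname{tr}A_p^j=\operatorname{tr}\big(ZP^{jn/p}Z^+\big)=\sum_{\kappa\in\mathcal K}E(\kappa,\rho^j\kappa).$$
The fixed points of $\rho$ contribute a constant independent of $j$. For $j\in\mathbb Z_p$, put
$$b_j=\frac1p\sum_{\kappa\in\mathcal K'}E(\kappa,\rho^j\kappa).$$
The pairs $(\kappa,\rho^j\kappa)$ occurring in these sums are all distinct, and they lie in the $rp$ columns indexed by $\mathcal K'$. Therefore
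$$\sum_j|b_j|\le r\|E\|_1\le\Lambda/2.$$

For $t\in\mathbb Z_p\setminus\{0\}$, let $f(t)$ be the multiplicity of $e^{2\pi\mathrm it/p}$ as an eigenvalue of $A_p$. Put $f(0)=0$. Then $\sum_tf(t)=m_p$. For $t\ne0$, the constant contribution to the trace cancels, and
$$f(t)=\frac1p\sum_je^{-2\pi\mathrm itj/p}\operatorname{tr}A_p^j=\sum_jb_j\,e^{-2\pi\mathrm itj/p}.$$
Changing the last expression to zero at $t=0$ subtracts $\big(\sum_jb_j\big)\mathbf 1_{\{0\}}$. Since $\|\mathbf 1_{\{0\}}\|_{\mathcal A}=1$, we obtain $\|f\|_{\mathcal A}\le\Lambda$.

The only cosets in $\mathbb Z_p$ are single points and the whole group. By the Green–Sanders theorem, $f$ is an integer constant $\ell$ plus at most $L$ signed point masses. Thus $|m_p-\ell p|\le L$. Equation 7 gives $m_p\ge p/(2C)>L$, which forces $\ell\ge1$. Hence $m_p\ge p-L$. ∎

**Proof of Theorem 1(c).** Part (b) gives $n\le g(Cm)$. By enlarging $c$, we may therefore assume $m\ge(2CL)^2$.

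All cycles of $\pi$ have length at most $Cm$. So every prime power dividing $n$ is at most $Cm$. Since $AZ=ZP$ and $Z$ has rank $m$, every eigenvalue of $A$ is an eigenvalue of $P$. It is therefore a root of unity of order at most $Cm$.

Call a prime divisor of $n$ *large* if it exceeds $\sqrt{Cm}$. By Chebyshev's bound, there are $O(\sqrt m/\log m)$ other prime divisors. Their powers contribute a factor of at most $e^{O(\sqrt m)}$ to $n$.

Each large prime divides $n$ exactly once. The matrix $A$ is diagonalizable, and $m_p$ counts its eigenvalues $\xi$ with $\xi^{n/p}\ne1$. The order of such an eigenvalue is divisible by $p$. No order at most $Cm$ is divisible by two large primes. By Lemma C.1,
$$\sum_{p\text{ large}}(p-L)\le\sum_{p\text{ large}}m_p\le m.$$
Each term on the left is at least $\sqrt m/2$. So there are at most $2\sqrt m$ large primes, and their sum is at most $m+2L\sqrt m$.

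Remove $2L$ of the large primes, or all of them if there are fewer. The remaining primes have sum at most $m$. Their product is the order of a permutation of $m$ letters, so it is at most $g(m)$. The removed primes have product at most $(Cm)^{2L}$. Altogether,
$$n\le g(m)\,(Cm)^{2L}\,e^{O(\sqrt m)}\le g(m)\,e^{c\sqrt m}.$$
The bound on $\log n$ follows from Landau's theorem. ∎

## D Proof of Theorem 2

The **peak** of a probability vector is its largest entry.

**Lemma D.1.** *Let $w,w'$ be probability vectors with peaks $u,v>1/2$. If the peaks are at the same index, then*
$$uv\le w^\top w'\le uv+(1-u)(1-v).$$
*Otherwise,*
$$w^\top w'\le u(1-v)+(1-u)v<\tfrac12.$$

*Proof.* In the first case, the remaining entries have total masses $1-u$ and $1-v$. In the second, $w'$ is at most $1-v$ at the peak of $w$, and at most $v$ elsewhere. Finally, $u(1-v)+(1-u)v=\frac12-\frac12(2u-1)(2v-1)$. ∎

**Lemma D.2.** *If probability vectors $w,w'$ satisfy $w^\top w'>5/9$, then their peaks $u,v$ exceed $1/2$, occur at the same index, and satisfy $1/u+1/v<3$.*

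*Proof.* Each peak is at least $w^\top w'$, and Lemma D.1 places the peaks at the same index. Put $\alpha=2u-1$ and $\beta=2v-1$. Then
$$\tfrac59<uv+(1-u)(1-v)=\tfrac12(1+\alpha\beta),$$
so $\alpha\beta>1/9$. It follows that
$$\alpha+\beta+3\alpha\beta\ge2\sqrt{\alpha\beta}+3\alpha\beta>1.$$
The inequality $\alpha+\beta+3\alpha\beta>1$ is equivalent to $u+v<3uv$. ∎

**Proof of Theorem 2.** We use the notation of Appendix A. Row $a$ of $U_i$ and column $a$ of $V_i$ are probability vectors with inner product $(F_0)_{aa}>5/9$. By Lemmas A.2 and D.2, both have their peak at index $\sigma_i(a)$.

Fix $j$. Let $u_a,v_a$ be these two peaks for $i=j+1$, and let $u'_a,v'_a$ be the peaks for $i=j$. Put $\tau_j=\sigma_j^{-1}\sigma_{j+1}$. We show that $\tau_j$ does not depend on $j$.

We have $F(1)=U_{j+1}V_j$ and $F(-1)=U_jV_{j+1}$. Define
$$\Psi(a,b)=\frac{F(1)_{ab}}{u_av'_b}\cdot\frac{F(-1)_{ba}}{u'_bv_a}.$$
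If $b=\tau_j(a)$, the peaks coincide in both inner products, so $\Psi(a,b)\ge1$. Otherwise they differ in both. Lemma D.1, the AM–GM inequality and Lemma D.2 then give
$$\begin{aligned}
\Psi(a,b)&\le\Big(\frac1{u_a}+\frac1{v'_b}-2\Big)\Big(\frac1{u'_b}+\frac1{v_a}-2\Big)\\
&\le\frac14\Big(\frac1{u_a}+\frac1{v_a}+\frac1{u'_b}+\frac1{v'_b}-4\Big)^2<1.
\end{aligned}$$

Thus $\tau_j$ is the unique permutation $\tau$ that maximizes $\prod_a\Psi(a,\tau(a))$. The product of the denominators is the same for all $\tau$. So $\tau_j$ is also the unique maximizer of
$$\prod_aF(1)_{a,\tau(a)}\,F(-1)_{\tau(a),a},$$
and this expression does not involve $j$. Writing $\tau$ for the common value, we get $\sigma_i=\sigma_0\tau^i$ for all $i$.

Define $P$ by $Pe_a=e_{\tau^{-1}(a)}$, and let $Y$ have columns $Ye_a=U_0e_{\sigma_0(a)}$. Column $a$ of $A^iYP^{-i}$ is
$$U_ie_{\sigma_0\tau^i(a)}=U_ie_{\sigma_i(a)}.$$
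So $A^iYP^{-i}$ is doubly stochastic, with all diagonal entries greater than $1/2$.

By Theorem 1(a), $A$ has finite order. Let $\ell$ be a common multiple of the orders of $A$ and $P$, and put
$$Z=\frac1\ell\sum_{i=0}^{\ell-1}A^iYP^{-i}.$$
This matrix is doubly stochastic, and it is invertible by Lemma A.1(i). It satisfies $AZ=ZP$. Equation 2 now gives $F(k)=ZP^kZ^{-1}F_0$. ∎

## E Proof of Theorem 3

Let $G$ be the $2\times3$ matrix with columns $\sqrt{2/3}\,\big(\cos\frac{2\pi a}3,\sin\frac{2\pi a}3\big)^\top$. Its rows are orthonormal and orthogonal to $(1,1,1)$. We have $R(\alpha)=G^\top O_\alpha G$, where $O_\alpha$ is the clockwise rotation of the plane by $\alpha$. Hence
$$R(\alpha)^\top R(\beta)=R(\beta-\alpha),\qquad JR(\alpha)=R(\alpha)J=0,\qquad R(0)=I-\tfrac13J.$$
For any real $\mu$, it follows that
$$\big(\tfrac13J+\mu R(\alpha)\big)^\top\big(\tfrac13J+\mu R(\beta)\big)=\tfrac13J+\mu^2R(\beta-\alpha).\tag{8}$$
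Each factor has row and column sums equal to 1. For $\alpha=\beta$, the product has diagonal entries $(1+2\mu^2)/3$ and eigenvalues $1,\mu^2,\mu^2$.

**Part (a).** The entries of $T(\alpha)$ are $\frac13\big(1+\cos(\alpha+2\pi(a-b)/3)\big)\ge0$. Equation 8 with $\mu=1/2$ gives the formula for $F(k)$, the fidelity $1/2$ and the invertibility of $F(0)$. If $\omega_t/2\pi$ is irrational, the rotations $R(k\omega_t)$ are all distinct.

**Part (b).** Let $0<k<3^d$. Choose $t\in[d]$ so that $3^{t-1}$ divides $k$ and $3^t$ does not. Then $k\omega_t\equiv\pm2\pi/3$ modulo $2\pi$. For every $j$, block $t$ of $F(j+k)-F(j)$ has spectral norm
$$\tfrac14\big|e^{2\pi\mathrm i/3}-1\big|=\tfrac{\sqrt3}4.$$

For the converse, Equation 2 and the Cayley–Hamilton theorem place all $F(k)$ in a linear space of dimension at most $m$. They are doubly stochastic, so $\|F(k)\|_2\le1$. By volume comparison, the unit ball of such a space contains at most $(1+2/\beta)^m$ points at pairwise distance at least $\beta$.

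**Part (c).** Put
$$\mu=\frac1{2\cos(\pi/q)},\qquad\alpha_i=\pi+\frac{(2i+1)\pi}q,\qquad M_i=N_i=\operatorname{diag}\big(\tfrac13J+\mu R(\alpha_i),\,I_{m-3}\big).$$
Since 3 divides $q$, each angle $\alpha_i+2\pi(a-b)/3$ equals $\pi$ plus an odd multiple of $\pi/q$. Its cosine is at least $-\cos(\pi/q)$, so all entries are nonnegative. By Equation 8, the encoding has period $q$ and fidelity
$$\frac{1+2\mu^2}3=\frac12+\frac16\tan^2\frac\pi q.$$

For $q=6$ the fidelity is $5/9$. The eigenvalues of $A=F(1)F(0)^{-1}$ are then $e^{\pm\mathrm i\pi/3}$ and 1.

Suppose that $F(k)=ZP^kW$ with $m\times m$ matrices. Since $F(0)$ is invertible, so are $Z$ and $W$, and $A=ZPZ^{-1}$. A permutation matrix with eigenvalue $e^{\mathrm i\pi/3}$ has a cycle whose length is divisible by 6, so it also has eigenvalue $-1$. This is not an eigenvalue of $A$, a contradiction. ∎
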